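# Panel Data Inference with Arbitrary Statistics: One Bootstrap up to $N=o(T^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the means of a panel with $N$ units and $T$ periods. The errors follow a high-dimensional moving average of infinite order, with unknown serial correlation and cross-sectional dependence of unknown strength. We construct a single bootstrap that consistently estimates the distribution of *every* measurable statistic of the estimation error whenever $N=o(T^2)$. The statistic needs no convexity, continuity or limit law, and the shocks may be skewed. Every homogeneity test built on the means therefore has asymptotically exact size, and asymptotically the same $p$-value as if the error process were known. The range includes $T\ll N\ll T^2$, where Gaussian approximation and sign flipping fail. The condition is sharp: if $N/T^2$ does not vanish, no procedure is uniformly consistent, even for the Euclidean norm. The proof combines a Beveridge–Nelson approximation in total variation with a dimension-free variance inequality.

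## 1 Introduction

Before pooling a panel, one wants to know whether its units share a parameter. The basic model and hypotheses are

$$x_{it}=\mu_i+e_{it},\qquad \mathbb H_0:\ \mu_1=\dots=\mu_N,\qquad \mathbb H_1:\ \mu_i\ne\mu_{i'}\text{ for some }i,i'. \tag{1}$$

A satisfactory procedure should

1. let the researcher choose a statistic suited to the alternatives of interest;
2. remain valid under serial correlation and under weak or strong cross-sectional dependence.

These aims have largely been pursued separately. Quadratic statistics (Pesaran and Yamagata, 2008) detect dense heterogeneity. Maxima and higher criticism (Donoho and Jin, 2004) detect sparse heterogeneity. Fan, Liao and Yao (2015) and Yu, Yao and Xue (2024) combine the two kinds. Each statistic comes with its own limit theorem and its own restrictions on dependence.

Gao, Liu, Peng and Yan (2025; henceforth GLPY) pursue the second aim. They model the errors as a high-dimensional moving average of infinite order, HDMA($\infty$), and calibrate a maximum statistic by Gaussian approximation. Their test requires the pooled mean to converge faster than $T^{-1/2}$, which excludes the strongest cross-sectional dependence. With six moments, their critical values are justified for $N$ up to about $T^{1/2}$.

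In the wider literature, the admissible dimension depends on the geometry of the statistic. For rectangles and light tails, $N$ may grow exponentially; see Chernozhukov et al. (2022), Lopes and Masini (2026), Chernozhukov and Chetverikov (2026) and, for time series, Zhang and Wu (2017). Giessing and Fan (2023) treat $\ell_p$ norms of independent data, given an accurate covariance estimate. For general convex sets, Fang and Koike (2024) and, for time series, Liu, Yang and Zhou (2025) reach $N$ of about $T^{2/5}$. Sign flipping gives exact tests in any dimension, but relies on symmetry and independence over time (Arlot, Blanchard and Roquain, 2010; Dobriban, 2022).

We show that, in the HDMA($\infty$) model, the geometry of the statistic is irrelevant until $N$ is of order $T^2$. Our contributions are the following.

1. One block bootstrap is consistent for every measurable statistic of the means, or of several subperiod means, when $N=o(T^2)$ (Theorem 2). The shocks need six moments and finite Fisher information. There is no upper limit on the strength of cross-sectional dependence.
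2. The Beveridge–Nelson (BN) remainder is negligible in total variation, even when its Euclidean length diverges (Theorem 1).
3. The condition $N=o(T^2)$ is necessary for any procedure (Theorem 3). Gaussian and sign-flip approximations already fail when $N/T\to\infty$ (Proposition 2).
4. We obtain oracle $p$-values, confidence regions of any shape, and combinations of dependent tests. Tests designed for a known Gaussian covariance can be made robust with no asymptotic loss of power.

Our bounds hold for each statistic chosen in advance, with constants that do not depend on it. The convex-set results cited above hold simultaneously over sets and do not need independent shocks, so they are not special cases of ours.

Several ingredients are classical. Multipliers with unit third moment are due to Liu (1988) and Mammen (1993). Their benefits in high dimension were shown by Deng and Zhang (2020), Zhilova (2020) and Koike (2024). We also use exchangeable weights (Præstgaard and Wellner, 1993) and tapered blocks (Paparoditis and Politis, 2001). Studying a resampling law through two independent draws goes back to Hoeffding (1952) and Diaconis and Freedman (1984). The Gaussian case of our variance inequality is akin to the theorem of Klartag and Regev (2011) that a random subspace samples any fixed set accurately. Its tensorization step follows Witsenhausen (1975) and Mossel (2010).

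Section 2 gives the model and the main results, Section 3 gives three extensions, and Section 4 concludes. All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the latter also for tensors. The total variation and Hellinger distances are $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $d_H(P,Q)=\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$. The standard Gaussian law on $\mathbb R^d$ is $\Phi_d$, the univariate density is $\phi$, and $\|\cdot\|_{(p)}$ is the $L^p(\Phi_d)$ norm. The Hermite polynomials are $H_k$, and $\kappa_k$ denotes a cumulant of a shock. $E^*$ and $\Pr^*$ average over the multipliers given the data. A constant $C$ depends only on $c_0$ and $c_1$ below.

## 2 The Setup and Asymptotic Properties

The argument has three parts.

1. *Removing serial dependence.* Block means are close in total variation to a fixed linear image of an array with independent entries. Because the statistic is arbitrary, it absorbs the linear map, and with it the cross-sectional dependence.
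2. *Matching the unconditional law.* Multipliers with three exact empirical moments reproduce the law of each row up to Hellinger error of order $1/T$, for a given number of blocks. Squared errors add over rows, which gives $N/T^2$.
3. *Conditioning on the data.* Two bootstrap draws have small maximal correlation in each row. Maximal correlation does not accumulate over independent rows.

Let $x_t=(x_{1t},\dots,x_{Nt})^\top$ satisfy

$$x_t=\mu+\sum_{\ell\ge0}B_\ell\,\varepsilon_{t-\ell},\qquad B:=\sum_{\ell\ge0}B_\ell, \tag{2}$$

where each $B_\ell$ is $N\times M$. GLPY take $M=N$; allowing $M\ne N$ accommodates factor models. All parameters may change with $(N,T)$.

**Assumption 1.** The $\varepsilon_{jt}$ are independent over $j\in[M]$ and $t\in\mathbb Z$, with mean zero and variance one. For each $j$ they have a common absolutely continuous density $p_j$. Moreover, $E\varepsilon_{jt}^6\le c_0$ and $\int (p_j')^2/p_j\le c_0$.

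**Assumption 2.** For $\ell\ge1$, $B_\ell=BD_\ell$ for $M\times M$ matrices with $\sum_\ell\ell\|D_\ell\|_2<\infty$. With $\widetilde D_\ell=\sum_{k>\ell}D_k$, at least one of the following holds:

- (a) $\sup_\lambda\|\sum_{\ell\ge0}\widetilde D_\ell e^{\mathsf i\ell\lambda}\|_F\le c_1\sqrt M$;
- (b) $\sum_{\ell\ge1}\ell\|D_\ell\|_2\le c_1$.

Assumption 1 covers standardized Laplace and $t_8$ laws, and Gamma laws with shape above two. The density condition, which GLPY do not impose, lets us handle discontinuous statistics. In Assumption 2, (b) implies (a).

**Example 1.** Let $b_{\ell i}$ be row $i$ of $B_\ell$. Suppose $\max_i\sum_\ell\ell|b_{\ell i}|$ is bounded, as in Theorem 5 of GLPY, and $\lambda_{\min}(BB^\top)$ is bounded away from zero. Then (a) holds with $D_\ell=B^\top(BB^\top)^{-1}B_\ell$. The large eigenvalues of $BB^\top$ are unrestricted.

**Example 2.** Let $x_t=\mu+\Lambda\sum_\ell A_\ell\varepsilon_{t-\ell}$, where $\Lambda$ is any $N\times M$ matrix. If $\sum_\ell\ell\|A_\ell\|_2$ and $\|(\sum_\ell A_\ell)^{-1}\|_2$ are bounded, then (b) holds. This covers factor models with serially correlated factors and loadings of any strength, as well as perfectly correlated units.

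### 2.1 Block Means

Split the sample into $J\ge1$ subperiods of $K$ blocks each, where $K$ is a multiple of six. There are $n=JK$ blocks, of length $m=T/n$. If $n$ does not divide $T$, discard fewer than $n$ periods and let $T$ be the number kept. For an integer $1\le r\le m/4$, put

$$h_s=\frac{\min\{s,\,m+1-s,\,r\}}{r},\qquad \bar x_b=\frac{\sum_{s=1}^mh_sx_{(b-1)m+s}}{\sum_{s=1}^mh_s},\qquad \widehat\mu_v=\frac1K\sum_{k=1}^K\bar x_{(v-1)K+k}.$$

Let $\widehat\mu=(\widehat\mu_1,\dots,\widehat\mu_J)$. The object of interest is the estimation error

$$S=\widehat\mu-\mu\mathbf 1_J^\top\in\mathbb R^{N\times J}.$$

When $J=r=1$, $\widehat\mu$ is the ordinary sample mean $\bar x$.

**Under Assumption 2(b) any $r$ is allowed. If only 2(a) holds, we require $r\ge m/n$ throughout.** For white noise, the choice $r=\lceil m/n\rceil$ inflates variances by at most $n/(n-1)$.

With $a_s=h_s/|h|$, define

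$$Z_b=\sum_{s=1}^ma_s(x_{(b-1)m+s}-\mu),\qquad \xi_b=\sum_{s=1}^ma_s\varepsilon_{(b-1)m+s}.$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$d_{TV}\big((Z_1,\dots,Z_n),\,(B\xi_1,\dots,B\xi_n)\big)\le C\,\frac{n^2\sqrt M}{T}.$$

The usual BN argument (Phillips and Solo, 1992) shows that the remainder is small in norm. For untapered blocks, its norm can be of order $\sqrt{M/m}$, which may diverge here.

### 2.2 Bootstrap Inference

The procedure is as follows.

1. Let $\zeta=(\zeta_1,\dots,\zeta_K)$ be a uniformly random arrangement of $K/6$ copies of $2$, $K/3$ copies of $-1$ and $K/2$ copies of $0$, independent of the data.
2. Let $S^*$ be the $N\times J$ matrix with columns $S_v^*=K^{-1}\sum_{k}\zeta_k\,\bar x_{(v-1)K+k}$.
3. For a statistic $g$, estimate the law of $g(S)$ by the conditional law of $g(S^*)$.

Every draw satisfies

$$\sum_k\zeta_k=0,\qquad\sum_k\zeta_k^2=K,\qquad\sum_k\zeta_k^3=K. \tag{3}$$

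By the first identity, $S^*$ does not depend on $\mu$, so one analysis covers $\mathbb H_0$ and $\mathbb H_1$. Independent multipliers satisfy (3) only on average. In high dimension, a statistic can detect the resulting fluctuations.

For $u\in\mathbb R^K$, let $\Pi_u=K^{-1/2}I_J\otimes u^\top$, a $J\times n$ matrix. The key inequality has no dependence on $M$.

**Lemma 1.** *Let $z_1,\dots,z_M\in\mathbb R^n$ be independent of each other and of $\zeta$. Suppose each has a permutation-invariant density with respect to $\Phi_n$, with values in $[1-\omega,1+\omega]$, where $\omega\le1/2$. Put $Y_\zeta=(\Pi_\zeta z_j)_{j\in[M]}$. For every bounded measurable $f$,*

$$\operatorname{Var}\big(E^*f(Y_\zeta)\big)\le8\Big(\frac1{K-1}+\omega^2\Big)\operatorname{Var}f(Y_\zeta).$$

For measurable $g:\mathbb R^{N\times J}\to\mathbb R$, write

$$d_g=\sup_{u\in\mathbb R}\big|{\Pr}^*(g(S^*)\le u)-\Pr(g(S)\le u)\big|.$$

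**Theorem 2.** *Let Assumptions 1 and 2 hold, and set*

$$\Delta=\frac1{\sqrt K}+\Big(\frac{n^2}T\Big)^{1/4}+\frac{n^2\sqrt M}T .$$

*For every $\mu\in\mathbb R^N$:*

1. *$E|E^*f(S^*)-Ef(S)|\le C\Delta$ for every measurable $f:\mathbb R^{N\times J}\to[0,1]$;*
2. *$E\,d_g\le\epsilon_T:=C\Delta\log(2+1/\Delta)$ for every measurable $g:\mathbb R^{N\times J}\to\mathbb R$.*

*If $M=o(T^2)$, $J$ is fixed and $K\asymp(T/\sqrt M)^{1/3}$, both bounds tend to zero.*

The constants do not depend on $J$, so $J$ may also grow. The number of units enters only through the number of shocks $M$.

### 2.3 Test Statistic

Call $g$ *invariant* if adding one constant to all entries of its argument leaves it unchanged. For such $g$, $g(\widehat\mu)=g(S)$ under $\mathbb H_0$.

With $J=1$, examples include any norm of the demeaned vector, thresholded sums, higher criticism, and the gain from fitting several groups by $k$-means. With $J\ge2$, the statistic may also studentize each unit or remove principal components, using the variation across subperiods.

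Let $U$ be an independent uniform variable on $[0,1]$, used to break ties. Define

$$p^*(x)={\Pr}^*(g(S^*)>x)+U\,{\Pr}^*(g(S^*)=x).$$

Define the oracle version $p^\circ(x)$ in the same way from the true law of $g(S)$.

**Proposition 1.** *Under the conditions of Theorem 2, the following hold for every measurable $g$, every $\mu$ and every $\alpha\in(0,1)$.*

1. *$E|p^*(g(\widehat\mu))-p^\circ(g(\widehat\mu))|\le\epsilon_T$.*
2. *If $g$ is invariant and $\mathbb H_0$ holds, then $|\Pr\{p^*(g(\widehat\mu))\le\alpha\}-\alpha|\le2\sqrt{\epsilon_T}$.*
3. *The region $\{\nu:p^*(g(\widehat\mu-\nu\mathbf 1_J^\top))>\alpha\}$ contains $\mu$ with probability within $2\sqrt{\epsilon_T}$ of $1-\alpha$.*

No rate for the pooled mean is needed. Intervals obtained by projecting the region in part 3 are simultaneous, so the choice of which to report may depend on the outcome of the test.

### 2.4 Necessity of the Growth Condition

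Take $M=N$ and $J=1$, and fix $c_0\ge17$ and $c_1>0$. For $\beta\ge1$, let $\mathcal P_\beta$ consist of the models that satisfy Assumptions 1 and 2 with $\sum_\ell\ell^\beta\|D_\ell\|_2\le c_1$. Thus $\mathcal P_1$ is the class in Assumption 2(b). Call a sequence of sets $A_T$ *inestimable* over a class if

$$\liminf_{T\to\infty}\ \inf_{\widehat\pi}\ \sup\ E|\widehat\pi-\Pr(S\in A_T)|>0 .$$

The infimum is over all estimators. The supremum is over the class and over $\mu$.

**Theorem 3.**

1. *If $\liminf N/T^{2\beta}>0$, some sequence of centered Euclidean balls is inestimable over the Gaussian models in $\mathcal P_\beta$.*
2. *If $N/(T^2\log^3N)\to\infty$, some sequence of centered cubes is inestimable over the models in $\mathcal P_1$ whose errors are i.i.d. across units and periods.*

By Theorems 2 and 3.1, **the probabilities of arbitrary Borel sets can be estimated consistently, uniformly over $\mathcal P_1$, if and only if $N=o(T^2)$.** Part 2 shows that, under Assumption 1, the exponent two cannot be raised even without serial correlation.

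The first construction hides heterogeneity in a spectral peak at frequency zero, in the spirit of Pötscher (2002). The second uses rare large shocks, the mechanism behind the moment restrictions in Zhang and Wu (2017).

Other approximations fail even for one fixed, well-behaved distribution. Say that a possibly data-dependent approximation to the law of $S$ *fails* if, for some sequence of statistics $g$, its expected Kolmogorov error has lower limit at least $1/2$.

**Proposition 2.** *Let $x_{it}=\mu_i+\varepsilon_{it}$ and $S=\bar x-\mu$. Suppose the shocks are i.i.d. from a fixed law with mean zero, variance one and eight moments.*

1. *If $N/T\to\infty$, every centered Gaussian approximation of rank at most $T$ fails, for $g(y)=|y|$.*
2. *If $N/T\to\infty$ and $\kappa_3\ne0$, every approximation that is symmetric about zero fails.*
3. *If $N/T^2\to\infty$ and $\kappa_3\kappa_4\ne0$, the conditional law of $\sum_tw_t(x_t-\bar x)$ fails for all real random weights $w$ independent of the data.*

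Part 1 applies to the Gaussian multiplier bootstrap of GLPY. Part 2 applies to sign flipping, and to Gaussian approximation with the true covariance.

## 3 Extensions

### 3.1 Combining Tests

Sum and maximum tests are usually combined through their asymptotic independence, which can fail under strong dependence. Here independence is unnecessary.

Let $g_1,\dots,g_L$ be invariant statistics. Suppose the distribution functions $F_l$ of $g_l(S)$ are continuous, and let $F_l^*$ be their bootstrap estimates. Put

$$G=\max_lF_l\circ g_l,\qquad G^*=\max_lF_l^*\circ g_l,$$

and let $F_G$ be the distribution function of $G(S)$.

**Proposition 3.** *Under the conditions of Theorem 2, for every $\mu$,*

$$E\big|{\Pr}^*\{G^*(S^*)\ge G^*(\widehat\mu)\}-\{1-F_G(G(\widehat\mu))\}\big|\le3L^2\epsilon_T .$$

*The oracle value $1-F_G(G(\widehat\mu))$ is uniform under $\mathbb H_0$.*

The same bootstrap draws therefore give the $L$ individual $p$-values and calibrate their minimum.

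### 3.2 The Cost of Robustness

Fix a benchmark under which the $x_t$ are i.i.d. Gaussian with known covariance. Let $\varphi$ be any test of $\mathbb H_0$ that has level $\alpha$ under the benchmark and is unchanged when one constant is added to all observations. It may use the full data and the known covariance.

**Proposition 4.** *If $N=o(T^2)$, there is a test with size at most $\alpha+o(1)$ over $\mathcal P_1$ whose power under the benchmark differs from that of $\varphi$ by $o(1)$, uniformly in $\mu$. If $\limsup N/T^2>0$, this is impossible for the chi-square test with identity covariance.*

### 3.3 Gaussian Shocks

With Gaussian shocks, only serial correlation limits the dimension. Replace the taper by $h_s=1\{s>r\}$, with $r\le m/4$.

**Proposition 5.** *Let Assumption 2 hold with $\sum_\ell\ell^\beta\|D_\ell\|_2\le c_1$ for some $\beta\ge1$, and let the shocks be i.i.d. standard Gaussian. Then the two bounds in Theorem 2 hold with*

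$$\Delta=K^{-1/2}+n^2/T+\sqrt{nM}\,r^{-\beta}.$$

*The last term can be dropped if $D_\ell=0$ for $\ell>r$.*

With $r=\lceil m/n\rceil$ and $K$ growing slowly, $M=o(T^{2\beta})$ suffices. This matches Theorem 3.1, whose proof also covers these weights. For Gaussian moving averages of fixed order, the dimension is unrestricted.

## 4 Conclusion

In the HDMA($\infty$) model, one resampling scheme calibrates every statistic of the means when $N=o(T^2)$, and no procedure does so uniformly beyond that range. A homogeneity statistic can therefore be chosen for its power alone.

The results are theoretical, and we have not studied the finite-sample choice of $K$. Slopes on unit-specific regressors are not covered. For light-tailed non-Gaussian shocks with quickly decaying dependence, Proposition 2.3 rules out weighted resampling beyond $T^2$. Whether another method can go further in that case remains open.

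# Appendices

## A1 Some Facts

**On distances.** We have $d_{TV}\le d_H$, and neither distance increases under measurable maps. The quantity $d_H^2$ is subadditive over products. On $\mathbb R^d$, $2d_{TV}$ is the supremum of differences of expectations over $f\in C_c^\infty$ with $|f|\le1$. For all real $x$,

$$\big|\sqrt{(1+x)_+}-1-x/2\big|\le x^2/2. \tag{A.1}$$

**On the weights.** Set $a_s=0$ outside $[m]$. At least $m/2$ consecutive $h_s$ equal one, so $m/2\le|h|^2\le m$. Hence at least $m/2$ consecutive weights satisfy $a_s^2\ge1/m$, and

$$\max_sa_s^2\le\frac2m,\qquad\sum_s|a_{s+1}-a_s|\le2\sqrt{\frac2m},\qquad\sum_s(a_{s+1}-a_s)^2\le\frac4{rm}. \tag{A.2}$$

**On Hermite expansions.** Let $Y,Y'\sim\Phi_d$ be jointly Gaussian with cross-covariance $\rho I_d$. Let $g_k,\tilde g_k$ be the degree-$k$ Hermite components of $g,\tilde g\in L^2(\Phi_d)$. Mehler's formula states that

$$\operatorname{Cov}(g(Y),\tilde g(Y'))=\sum_{k\ge1}\rho^k\langle g_k,\tilde g_k\rangle. \tag{A.3}$$

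For $d=1$, it gives $E[H_3(Y)\mid Y']=\rho^3H_3(Y')$. The Fourier transform of $\phi H_k$ is $(\mathsf iu)^ke^{-u^2/2}$.

**On cumulants.** Let $\varepsilon$ be a shock and let $G$ have three bounded derivatives. Expanding $G$, $G'$ and $G''$ at zero gives

$$\big|E[\varepsilon G(\varepsilon)]-EG'(\varepsilon)-\tfrac12\kappa_3EG''(\varepsilon)\big|\le C\sup|G'''|. \tag{A.4}$$

## A2 Preliminary Lemmas

**Lemma A1.** *Let $\eta_1,\dots,\eta_4$ be vectors formed from disjoint finite sets of the shocks in Assumption 1. Let $A_1,\dots,A_4$ be matrices with $A_kA_k^\top\succeq I_d/100$. For $f\in C_c^\infty(\mathbb R^d)$ with $|f|\le1$, put $\bar f(z)=Ef(z+\sum_kA_k\eta_k)$. Then $\|\nabla^l\bar f(z)\|_F\le C$ for all $z$ and $1\le l\le4$.*

In the next two lemmas, fix $j$. Let $q$ be the density of $\sum_sa_s\varepsilon_{js}$. Its third cumulant is $\gamma=\kappa_3\sum_sa_s^3$, so $|\gamma|\le C/\sqrt m$.

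**Lemma A2.** *Under Assumption 1, $\|\sqrt{q/\phi}-1-\gamma H_3/12\|_{(2)}\le C/m$.*

**Lemma A3.** *Let Assumption 1 hold, and suppose $\theta:=n/m\le1/16$. Put $\omega=\theta^{1/4}$. There is a law $Q$ on $\mathbb R^n$ such that*

1. *$dQ/d\Phi_n$ is permutation invariant, with values in $[1-\omega,1+\omega]$;*
2. *$d_H(q^{\otimes n},Q)\le C\theta$;*
3. *if $z\sim Q$, then $d_H(\Pi_\zeta z,\Pi_{\mathbf 1}z)\le C\theta$ for each fixed $\zeta$ satisfying (3).*

## A3 Proofs of the Main Results

**Proof of Theorem 1.** Put $\delta=n\sqrt M/m=n^2\sqrt M/T$. We may assume that $\delta$ is below a small constant, since the claim is otherwise trivial. In particular, $m\ge10$.

*Step 1: interpolation.* We have $x_t-\mu=By_t$, where

$$y_t=\varepsilon_t+\sum_{\ell\ge1}D_\ell(\varepsilon_{t-\ell}-\varepsilon_t)=\varepsilon_t-\sum_{\ell\ge0}\widetilde D_\ell(\varepsilon_{t-\ell}-\varepsilon_{t-\ell-1}). \tag{A.5}$$

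Let $w_t\in\mathbb R^n$ have $b$th entry $a_{t-(b-1)m}$. For $\tau\in[0,1]$, define

$$R_t=\sum_{\ell\ge0}(w_{t+\ell+1}-w_{t+\ell})\otimes\widetilde D_\ell,\qquad A_t=w_t\otimes I_M+\tau R_t,\qquad V_\tau=\sum_{t\in\mathbb Z}A_t\varepsilon_t.$$

Then $V_0$ stacks the $\xi_b$, and $(I_n\otimes B)V_1$ stacks the $Z_b$. It suffices to show that $|\frac d{d\tau}Ef(V_\tau)|\le C\delta$ for $f\in C_c^\infty$ with $|f|\le1$. Since $\sum_t\|R_t\|_F<\infty$, the interchanges of sums, derivatives and expectations below are justified.

*Step 2: smoothing.* Let $R$ be the row of blocks $(R_t)_{t\in\mathbb Z}$. Under (a), Parseval's identity, (A.2) and $r\ge m/n$ give

$$\|R\|_F^2\le n\cdot\frac4{rm}\cdot c_1^2M\le4c_1^2\delta^2. \tag{A.6}$$

Under (b), $\sum_\ell\|\widetilde D_\ell\|_2\le c_1$. The quantity $\|R\|_2^2$ is at most the sum of the squared spectral norms of the $M\times M$ blocks of $R$. Young's inequality and (A.2) therefore give

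$$\|R\|_2^2\le4c_1^2n/m\le4c_1^2\delta. \tag{A.7}$$

In either case, we may assume $\|R\|_2\le1/10$.

Let $I_0,\dots,I_4$ be the residue classes modulo five. In every block, each class contains at least $\lfloor m/10\rfloor\ge m/20$ periods with squared weight at least $1/m$. So the matrix $(w_t\otimes I_M)_{t\in I_k\cap[T]}$ has orthogonal rows of length at least $1/\sqrt{20}$. It follows that $(A_t)_{t\in I_k\cap[T]}$ has all $nM$ singular values above $1/10$.

Put $V^{(k)}=\sum_{t\in I_k}A_t\varepsilon_t$ and $f_k(z)=Ef(z+V_\tau-V^{(k)})$. Apply Lemma A1 to the other four classes, and average over the shocks with $t\le0$. This gives

$$\sup_z\|\nabla^lf_k(z)\|_F\le C,\qquad 1\le l\le4. \tag{A.8}$$

By independence of the classes,

$$\frac d{d\tau}Ef(V_\tau)=\sum_{k=0}^4E\Big\langle\nabla f_k(V^{(k)}),\sum_{t\in I_k}R_t\varepsilon_t\Big\rangle. \tag{A.9}$$

*Step 3: case (a).* By (A.8) and Cauchy–Schwarz, (A.9) is at most $C\|R\|_F$ in absolute value. Now use (A.6).

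*Step 4: case (b).* Fix $t\in I_k$. Let $u_j$ and $v_j$ be the $j$th columns of $A_t$ and $R_t$. Condition on all shocks except $\varepsilon_{jt}$, and apply (A.4) to $\langle\nabla f_k(V^{(k)}),v_j\rangle$. Summing over $j$ and using (A.8),

$$\big|E\langle\nabla f_k(V^{(k)}),R_t\varepsilon_t\rangle\big|\le C\Big\|\sum_ju_j\otimes v_j\Big\|_F+C\Big\|\sum_j\kappa_{3,j}\,u_j\otimes u_j\otimes v_j\Big\|_F+C\sum_j|u_j|^3|v_j|.$$

The first tensor is $A_tR_t^\top$. The second is the image under $A_t\otimes A_t\otimes I$ of $\sum_j\kappa_{3,j}\mathbf e_j\otimes\mathbf e_j\otimes v_j$, whose norm is at most $C\|R_t\|_F$. Here the $\mathbf e_j$ are the coordinate vectors. The right side is thus at most

$$C\big(\|A_t\|_2+\|A_t\|_2^2+\sqrt M\|A_t\|_2^3\big)\|R_t\|_F.$$

By (A.2) and (b), $\|A_t\|_2\le C/\sqrt m$ and $\sum_t\|R_t\|_F\le Cn\sqrt{M/m}$. Hence (A.9) is at most $C\delta(1+\sqrt M/m)\le C\delta$ in absolute value. ∎

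**Proof of Theorem 2.** We may assume $\theta=n^2/T\le1/16$. Let $Z=(Z_1,\dots,Z_n)$ and $\lambda=(\sqrt K\sum_sa_s)^{-1}$. Since $\sum_k\zeta_k=0$,

$$S=\lambda Z\Pi_{\mathbf 1}^\top,\qquad S^*=\lambda Z\Pi_\zeta^\top .$$

Let $\Xi$ be an $M\times n$ matrix with independent rows, row $j$ having the law $Q_j$ from Lemma A3. Define $\widetilde S$ and $\widetilde S^*$ by replacing $Z$ with $B\Xi$. Theorem 1, Lemma A3 and subadditivity of $d_H^2$ give

$$d_{TV}(Z,B\Xi)\le C\sqrt M\,\theta,\qquad d_{TV}(\widetilde S,\widetilde S^*)\le C\sqrt M\,\theta. \tag{A.10}$$

The second bound concerns unconditional laws. Consequently $d_{TV}(S,\widetilde S^*)\le C\Delta$.

Now $\widetilde S^*$ is a fixed function of the array $Y_\zeta$ in Lemma 1, and $\omega=\theta^{1/4}$. For bounded $f$, therefore,

$$\operatorname{Var}\big(E^*f(\widetilde S^*)\big)\le C\Delta^2\operatorname{Var}f(\widetilde S^*). \tag{A.11}$$

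(1) The quantity $|E^*f(S^*)-Ef(S)|$ is a $[0,1]$-valued function of $Z$. By (A.10), its expectation is at most $E|E^*f(\widetilde S^*)-Ef(\widetilde S^*)|+C\Delta$. Apply (A.11).

(2) Let $F$ and $F^*$ be the unconditional and conditional distribution functions of $g(\widetilde S^*)$. As in (1), it suffices to bound $E\sup|F^*-F|$.

Put $X=g(\widetilde S^*)$ and $W=F(X-)+U\{F(X)-F(X-)\}$, with $U$ an independent uniform variable. Then $W$ is uniform. Let $\nu^*$ be its conditional law given $\Xi$. For each $u$, the events $\{X\le u\}$ and $\{W\le F(u)\}$ agree almost surely. Taking rational $u$ and using right continuity,

$$\sup_u|F^*(u)-F(u)|\le\sup_{0\le x\le1}|\nu^*(0,x]-x|\quad\text{almost surely}.$$

For an interval $I\subset[0,1]$, apply (A.11) to $f(y)=\Pr(W\in I\mid\widetilde S^*=y)$. This function has mean $|I|$ and variance at most $|I|$. Hence $E(\nu^*(I)-|I|)^2\le C\Delta^2|I|$.

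Summing over the dyadic intervals of length $2^{-k}$ gives $E\max_I|\nu^*(I)-|I||\le C\Delta$ at every level $k$. An interval $(0,x]$ with $x\in2^{-k_0}\mathbb Z$ is a disjoint union of at most one dyadic interval from each level up to $k_0$. By monotonicity,

$$E\sup_x|\nu^*(0,x]-x|\le2^{-k_0}+Ck_0\Delta .$$

Take $k_0=\lceil\log_2(2+1/\Delta)\rceil$.

Finally, the stated choice of $K$ gives $n^2/T\le n^2\sqrt M/T\asymp(\sqrt M/T)^{1/3}\to0$. ∎

**Proof of Proposition 1.** For all $x$, $|p^*(x)-p^\circ(x)|\le d_g$. This proves (1). The variable $p^\circ(g(S))$ is uniform. For $\eta>0$, Markov's inequality therefore gives

$$|\Pr\{p^*(g(S))\le\alpha\}-\alpha|\le\eta+\epsilon_T/\eta.$$

Taking $\eta=\sqrt{\epsilon_T}$ proves (2) and (3). ∎

**Proof of Theorem 3.** Write $S=\sum_tw_t(x_t-\mu)$. The weights are nonnegative and sum to one. At least half of them are at least $1/T$, and $s^2:=\sum_tw_t^2\le2/T$. Let $P_0$ be the model with i.i.d. $N(0,1)$ errors.

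(1) Set $\tau=2^{-\beta-4}c_1$ and $c=\tau T^{-\beta-1}$, and define

$$d(\lambda)=c\sum_k\min\{1,(2-|k|/T)_+\}\,e^{\mathsf ik\lambda}.$$

For a Fourier series $f=\sum_kf_ke^{\mathsf ik\lambda}$, write $\|f\|=\sum|f_k|$ and $[f]=\sum|k|^\beta|f_k|$. Then $\|d\|\le4cT\to0$ and $[d]\le2^{\beta+2}\tau$. By convexity of $|k|^\beta$,

$$[f^p]\le p^\beta[f]\,\|f\|^{p-1}.$$

Apply this to the power series of $l=\log(1+d)$. It gives $\|l\|\to0$ and, for large $T$, $[l]\le2[d]$. The coefficients $l_k$ are real and even. Define

$$b(\lambda)=\exp\Big(l_0/2+\sum_{k\ge1}l_ke^{\mathsf ik\lambda}\Big)=\sum_{\ell\ge0}b_\ell e^{\mathsf i\ell\lambda}.$$

The $b_\ell$ are real, $|b|^2=1+d$ and $b(0)\ge1$. The exponential series gives $[b]\le2[l]\le c_1$ for large $T$. So the Gaussian model $P_1$ with $B_\ell=b_\ell I_N$ and $\mu=0$ belongs to $\mathcal P_\beta$.

Under $P_1$, the units are independent, with autocovariance $1\{k=0\}+c$ at all lags $|k|\le T$. Hence

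$$\text{the data have the same law under }P_1\text{ as under }P_0\text{ with }\mu\sim N(0,cI_N). \tag{A.12}$$

Let $A_T=\{y:|y|^2\le Ns^2\}$. Under $P_0$, for every $\mu$, $\Pr(S\in A_T)=\Pr(\chi_N^2\le N)\to1/2$. Under $P_1$,

$$\Pr(S\in A_T)=\Pr\{\chi_N^2\le N/(1+c/s^2)\}.$$

This has upper limit below $1/2$, because $\sqrt Nc/s^2\ge\tau\sqrt N/(2T^\beta)$ is bounded away from zero. By (A.12) and the triangle inequality, every estimator has worst-case error at least half the gap between the two probabilities.

(2) Take $\mu=0$, $p=1/(NT)$ and $L=p^{-1/6}$. Define $P_1$ by adding $L\eta_{it}$ to each $N(0,1)$ error. The $\eta_{it}$ are independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise. The variance tends to one, the sixth moment tends to $16$, and the Fisher information is at most one. After standardizing, $P_1\in\mathcal P_1$ for large $T$.

Let $A_T=\{y:\max_i|y_i|\le L/(2T)\}$. The growth condition says that $L/T\gg\sqrt{\log N/T}$, so $P_0(S\in A_T)\to1$.

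Under $P_1$, with probability at least $1/(2e)-o(1)$, exactly one $\eta_{it}$ is nonzero and its period has weight at least $1/T$. Hence $P_1(S\notin A_T)\ge1/(2e)-o(1)$.

As measures on the data, $P_1\ge(1-p)^{NT}P_0\ge P_0/4$. The two expected errors of any estimator thus sum to at least $1/(8e)-o(1)$. ∎

**Proof of Proposition 2.** (1) The variable $T|S|^2$ has mean $N$ and variance $O(N)$. With probability tending to one, it lies in the interval $I$ with center $N$ and half-length $\sqrt N(N/T)^{1/4}$.

A centered Gaussian vector of rank at most $T$ can be written $\Gamma z$, with $z\sim\Phi_T$. Its squared norm is $|z|^2$ times an independent factor. The density of $\log|z|^2$ is at most $C\sqrt T$, and $\log I$ has length $O(N^{-1/4}T^{-1/4})$. So the approximation assigns $I$ probability $O((T/N)^{1/4})\to0$, uniformly in $\Gamma$.

(2) Take $g(y)=N^{-1/2}\sum_i\sin(\sqrt Ty_i)$. We have

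$$Ee^{\mathsf i\sqrt TS_i}=\exp\{-\tfrac12-\mathsf i\kappa_3/(6\sqrt T)+O(1/T)\}.$$

Thus $|Eg(S)|\asymp\sqrt{N/T}\to\infty$, while $\operatorname{Var}g(S)\le1$. Since $g$ is odd, it has median zero under any symmetric approximation.

(3) Choose $\eta$ with $N^{-1/2}\ll\eta\ll1/T$. The coordinates of $\sqrt TS$ have moments $m_2=1$, $m_3=\kappa_3/\sqrt T$ and $m_4=3+\kappa_4/T$. Let

$$A=\Big\{y:\Big|N^{-1}\sum_iy_i^k-m_k\Big|\le\eta\ \text{ for }k=2,3,4\Big\}.$$

By Chebyshev's inequality, $\Pr(\sqrt TS\in A)\to1$.

Condition on the weights, and put $v_t=\sqrt T(w_t-\bar w)$ and $s_k=\sum_tv_t^k$. The rescaled draw $\sum_tv_t\varepsilon_t$ has i.i.d. coordinates with moments $s_2$, $\kappa_3s_3$ and $3s_2^2+\kappa_4s_4$. If all three were within $2\eta$ of $m_2,m_3,m_4$, then

$$s_2=1+o(1/T),\qquad s_3^2=(1+o(1))/T,\qquad s_4=(1+o(1))/T.$$

This is impossible for large $T$, since $\sum_tv_t=0$ and Cauchy–Schwarz give

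$$s_3^2=\Big\{\sum_tv_t(v_t^2-s_2/T)\Big\}^2\le s_2(s_4-s_2^2/T).$$

If $s_2\le2$, Chebyshev's inequality now bounds the probability that the draw lies in $A$ by $O(1/(N\eta^2))$. If $s_2>2$, the empirical second moment alone gives the bound $O(1/N)$. Average over the weights and take $g(y)=1_A(\sqrt Ty)$. ∎

**Proof of Proposition 3.** Each $F_l(g_l(S))$ is uniform, so $F_G$ is $L$-Lipschitz. Its continuity gives the last claim. Put $e=\max_ld_{g_l}$. Then $|G^*-G|\le e$ everywhere. The bootstrap probability therefore lies between the two values ${\Pr}^*\{G(S^*)\ge G(\widehat\mu)\pm2e\}$. So it differs from the oracle value by at most $d_G+2Le$.

The function $G$ is unknown but nonrandom, so Theorem 2 applies to it. Hence $E(d_G+2Le)\le(1+2L^2)\epsilon_T$. ∎

**Proof of Proposition 4.** Under the benchmark, the residuals $x_t-\bar x$ are independent of $\bar x$, and their law does not depend on $\mu$. Averaging $\varphi$ over them gives an invariant function $f(\bar x)\in[0,1]$ with the same power function.

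Take $J=r=1$ and $K$ as in Theorem 2. Discarding fewer than $n$ periods changes the benchmark law of the mean by $O(n\sqrt N/T)=O(\Delta)$ in total variation. Define the test

$$\widetilde\varphi=f(\widehat\mu)\,1\{E^*f(S^*)\le\alpha+\sqrt\Delta\}.$$

Consider a null model in $\mathcal P_1$. If $Ef(S)\le\alpha+2\sqrt\Delta$, then $E\widetilde\varphi\le\alpha+2\sqrt\Delta$. Otherwise, by Theorem 2.1 and Markov's inequality, the indicator equals one with probability $O(\sqrt\Delta)$.

Under the benchmark, $Ef(S)\le\alpha+O(\Delta)$. The indicator then equals one with probability $1-O(\sqrt\Delta)$, whatever $\mu$ is. This proves the first claim.

For the converse, pass to a subsequence on which $N/T^2$ is bounded away from zero, and use (A.12) with $\beta=1$. A test of size $\alpha+o(1)$ over $\mathcal P_1$ has average power at most $\alpha+o(1)$ under $P_0$ with $\mu\sim N(0,cI_N)$. Under this mixture, the chi-square statistic is distributed as $(1+\tau/T)\chi_{N-1}^2$. Its average power therefore has lower limit above $\alpha$. ∎

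**Proof of Proposition 5.** Let $y_t^\circ$ be (A.5) with $D_\ell$ set to zero for $\ell>r$, and let $R^\circ$ be the corresponding version of $R$. Each block sum of $y_t^\circ$ involves only shocks from its own block, so these sums are i.i.d. centered Gaussian vectors. For them, $S$ and $S^*$ have the same unconditional law, and Lemma 1 applies with $\omega=0$.

The new weights have at least $m/2$ consecutive values with $a_s^2\ge1/m$, and $\sum_s(a_{s+1}-a_s)^2\le4/m$. The first bound in (A.7) therefore holds for $R$ and $R^\circ$. We may assume that $n/m$ is small, so that both spectral norms are at most $1/10$.

Apply Steps 2 and 3 of the proof of Theorem 1 along the segment from $R^\circ$ to $R$. The total variation distance between the two arrays of block sums is at most

$$C\|R-R^\circ\|_F\le C\sqrt n\sum_{\ell>r}\|D_\ell\|_F\le C\sqrt{nM}\,r^{-\beta}.$$

This replaces (A.10), and the rest of the proof of Theorem 2 is unchanged. ∎

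## A4 Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** Let $\zeta'$ be an independent copy of $\zeta$, and put $\rho=K^{-1}\sum_k\zeta_k\zeta_k'$. By (3), $E\zeta_k\zeta_l=-1/(K-1)$ for $k\ne l$. Hence

$$|\rho|\le1,\qquad E\rho=0,\qquad E\rho^2=1/(K-1).$$

By permutation invariance, the law $\nu_j$ of $\Pi_\zeta z_j$ is the same for every value of $\zeta$.

*Step 1: one row.* Let $Q$ be the law of $z_j$. A variance is a minimum of second moments about constants. So, for any $X=X(z)$,

$$(1-\omega)\operatorname{Var}_{\Phi_n}X\le\operatorname{Var}_QX\le(1+\omega)\operatorname{Var}_{\Phi_n}X. \tag{A.13}$$

Under $\Phi_n$, $\Pi_\zeta z$ and $\Pi_{\zeta'}z$ are standard Gaussian with cross-covariance $\rho I_J$. For $g\in L^2(\nu_j)$, (A.3) gives

$$\operatorname{Var}_{\Phi_n}\big(E^*g(\Pi_\zeta z)\big)=\sum_{k\ge2}E\rho^k\,\|g_k\|_{(2)}^2\le\frac{\operatorname{Var}_{\Phi_J}g}{K-1}.$$

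Applying (A.13) twice,

$$\operatorname{Var}_Q\big(E^*g(\Pi_\zeta z)\big)\le\frac3{K-1}\operatorname{Var}_{\nu_j}g. \tag{A.14}$$

Now fix $\zeta,\zeta'$. Let $X=g(\Pi_\zeta z)$ and $X'=\tilde g(\Pi_{\zeta'}z)$ have variance one under $\Phi_n$. Applying (A.13) to $X\pm X'$, and then (A.3), gives $|\operatorname{Cov}_Q(X,X')|\le|\rho|+\omega$. Both variances under $Q$ are at least $1/2$. Therefore

$$|\operatorname{Corr}_Q(X,X')|\le\varrho:=\min\{1,\,2(|\rho|+\omega)\}. \tag{A.15}$$

*Step 2: all rows.* Take the Hoeffding decomposition $f-Ef=\sum_{\emptyset\ne A\subset[M]}f_A$ under $\bigotimes_j\nu_j$. Here $f_A$ depends only on the rows in $A$ and integrates to zero in each of them. Also $\sum_A\|f_A\|^2=\operatorname{Var}f$, with norms in $L^2(\bigotimes_j\nu_j)$.

Fix $\zeta,\zeta'$. If $A\ne A'$, integrating out a row in their symmetric difference shows that $E[f_A(Y_\zeta)f_{A'}(Y_{\zeta'})]=0$. Consequently,

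$$\operatorname{Var}\big(E^*f(Y_\zeta)\big)=\sum_{A\ne\emptyset}E\big[f_A(Y_\zeta)f_A(Y_{\zeta'})\big].$$

By (A.14), a term with $|A|=1$ is at most $3\|f_A\|^2/(K-1)$.

For $|A|\ge2$, condition on $\zeta,\zeta'$. By (A.15), in each row the conditional expectation from one draw to the other has norm at most $\varrho$ on mean-zero functions. The rows are independent, so the operator acting on $f_A$ is the tensor product of these operators. Its norm is at most $\varrho^{|A|}\le\varrho^2$. The term is thus at most $E\varrho^2\,\|f_A\|^2$, and $E\varrho^2\le8\{(K-1)^{-1}+\omega^2\}$. Sum over $A$. ∎

**Proof of Lemma A1.** Let $\sigma_k$ be the vector of scores $-p_j'/p_j$, evaluated at the coordinates of $\eta_k$. Its entries are independent and centered, with variances at most $c_0$. Put $Y_k=(A_kA_k^\top)^{-1}A_k\sigma_k$. Then $EY_kY_k^\top\preceq100c_0I_d$.

For $F\in C_c^\infty$, integration by parts gives $A_k^\top E\nabla F(z+A_k\eta_k)=E[F(z+A_k\eta_k)\sigma_k]$. Hence $E\nabla F(z+A_k\eta_k)=E[F(z+A_k\eta_k)Y_k]$. Using a different $k$ for each derivative,

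$$\nabla^l\bar f(z)=E\Big[f\Big(z+\sum_kA_k\eta_k\Big)\,Y_1\otimes\dots\otimes Y_l\Big].$$

The $Y_k$ are independent. So every tensor $\Gamma$ satisfies

$$E\langle\Gamma,Y_1\otimes\dots\otimes Y_l\rangle^2\le(100c_0)^l\|\Gamma\|_F^2 .$$

The claim follows by Cauchy–Schwarz and duality. ∎

**Proof of Lemma A2.** We use the classical Fourier method (Petrov, 1975). The claim is trivial for bounded $m$, so let $m\ge64$. Let $\psi$ be the characteristic function of a shock $\varepsilon$, and put

$$\chi(u)=\prod_s\psi(a_su),\qquad P(u)=\sum_{k=3}^5\frac{\kappa_k(\mathsf iu)^k}{k!}\sum_sa_s^k,\qquad\chi_0(u)=e^{-u^2/2}\sum_{k=0}^3\frac{P(u)^k}{k!}.$$

Then $\chi_0$ is the Fourier transform of $\phi(1+D)$, where $D$ is a real polynomial of degree at most $15$. By (A.2), $\sum_sa_s^k\le(2/m)^{k/2-1}$. So the coefficients of $D-\gamma H_3/6$ are $O(1/m)$. We first show that

$$\|q-\phi(1+D)\|_{L^1(\mathbb R)}\le C/m^2. \tag{A.16}$$

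By Cauchy–Schwarz with weight $1+x^2$ and Plancherel's theorem, it suffices to bound the $L^2(\mathbb R)$ norms of $\chi-\chi_0$ and $(\chi-\chi_0)'$ by $C/m^2$.

*The range $|u|\le m^{1/6}$.* On $[-1,1]$ we have $|\psi-1|\le1/2$, so $\log\psi$ has six bounded derivatives there. Thus $\chi=e^{-u^2/2+P+R}$, where

$$|R|\le\frac{Cu^6}{m^2},\qquad|R'|\le\frac{C|u|^5}{m^2},\qquad|P|\le\frac{C|u|^3}{\sqrt m}\le C,\qquad|P'|\le\frac{Cu^2}{\sqrt m}.$$

Write

$$\chi-\chi_0=e^{-u^2/2}\Big\{e^P(e^R-1)+e^P-\sum_{k=0}^3P^k/k!\Big\}.$$

The expression in braces and its derivative are at most $C(1+u^{12})/m^2$ in modulus, which is sufficient.

*The range $|u|>m^{1/6}$.* The functions $\chi_0$ and $\chi_0'$ contribute $O(m^{-2})$ by Gaussian decay. For $\chi$ we use an inequality of Zhang (2007), whose proof is short. Choose $\vartheta$ with $|\psi(u)|=E\cos(u\varepsilon-\vartheta)$. Integration by parts and Cauchy–Schwarz give

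$$u^2|\psi(u)|^2\le c_0E\sin^2(u\varepsilon-\vartheta)\le c_0(1-|\psi(u)|^2).$$

Hence $|\psi(u)|^2\le(1+u^2/c_0)^{-1}$. At least $m/2$ weights have $a_s^2\ge1/m$. Also $|\psi'|\le1$ and $\sum_sa_s\le\sqrt m$. Therefore

$$|\chi|+|\chi'|\le2\sqrt m\Big(1+\frac{u^2}{c_0m}\Big)^{-m/8}\le2\sqrt m\Big(1+\frac{u^2}{64c_0}\Big)^{-8}.$$

The square of this bound has integral $O(m^{-25/6})$ over the range. This proves (A.16).

Since $(\sqrt x-\sqrt y)^2\le|x-y|$ for $x,y\ge0$, and $q\ge0$, (A.16) implies

$$\big\|\sqrt{q/\phi}-\sqrt{(1+D)_+}\big\|_{(2)}\le C/m.$$

Finally, use (A.1) together with $\|D^2\|_{(2)}+\|D-\gamma H_3/6\|_{(2)}\le C/m$. ∎

**Proof of Lemma A3.** Define

$$L(z)=\frac\gamma6\sum_{b=1}^nH_3(z_b),\qquad L^\circ=L\,1\{|L|\le\omega\},\qquad\frac{dQ}{d\Phi_n}=1+L^\circ .$$

As $L^\circ$ is odd, $Q$ is a probability measure, and (1) holds. Rosenthal's inequality gives $\|L\|_{(6)}\le C\sqrt\theta$. Hence

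$$\|L-L^\circ\|_{(2)}\le\|L\|_{(6)}^3/\omega^2\le C\theta. \tag{A.17}$$

(2) By (A.1) and (A.17), $\|\sqrt{1+L^\circ}-1-L/2\|_{(2)}\le C\theta$. We prove the same approximation for the square-root density of $q^{\otimes n}$.

Write $\sqrt{q/\phi}=c+u$, where $c$ is constant and $u$ has mean zero under $\Phi_1$. Then $c^2+\|u\|_{(2)}^2=1$. By Lemma A2,

$$0\le1-c\le C/m,\qquad\|u\|_{(2)}^2\le C/m,\qquad\|u-\gamma H_3/12\|_{(2)}\le C/m.$$

Expand

$$\prod_b\{c+u(z_b)\}=c^n+c^{n-1}\sum_bu(z_b)+\sum_{|A|\ge2}c^{n-|A|}\prod_{b\in A}u(z_b).$$

The terms are orthogonal. So the squared norm of the last sum is the probability that a binomial variable with parameters $n$ and $\|u\|_{(2)}^2$ is at least two. This is at most $C\theta^2$. Moreover, $1-c^n\le C\theta$ and

$$\Big\|c^{n-1}\sum_bu(z_b)-L/2\Big\|_{(2)}\le C\theta^{3/2}+C\sqrt n/m\le C\theta.$$

This proves (2).

(3) Let $v$ be $\mathbf 1_K$ or $\zeta$. Under $\Phi_n$, $\Pi_vz\sim\Phi_J$. Under $Q$, its density with respect to $\Phi_J$ is $1+E_{\Phi_n}[L^\circ\mid\Pi_vz=y]$, which is at least $1/2$. By Mehler's formula,

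$$E_{\Phi_n}[L\mid\Pi_vz=y]=\frac\gamma6\,K^{-3/2}\Big(\sum_kv_k^3\Big)\sum_{l=1}^JH_3(y_l).$$

By (3), this is the same function for $v=\mathbf 1_K$ and $v=\zeta$. Conditional expectation is a contraction, so (A.17) shows that the two densities differ by at most $C\theta$ in $L^2(\Phi_J)$. Since $|\sqrt x-\sqrt y|\le|x-y|$ for $x,y\ge1/2$, their Hellinger distance is at most $C\theta$. ∎
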